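\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}\newcommand{\cB}{\mathcal B}

\title{Sharp Limits on Price Revision in Regulated Recycling-Rate Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regulated recycling-rate model of Xie and Gao, with Cobb--Douglas demand of price elasticity $a_1>1$, when price revisions are costly or limited in number. For $1<a_1<2$ we prove a sharp lower bound over all joint pricing and investment policies: a small cost $\kappa$ per revision lowers the value by $(\Gamma+o(1))\kappa^{(2-a_1)/(3-a_1)}$. The classical square-root law therefore fails at each of these elasticities. The constant $\Gamma>0$ is identified through a boundary-layer problem and the local time at full recycling. In the same range, an expected discounted number $n$ of revisions forces a loss asymptotic to a constant times $n^{-(2-a_1)}$. The best order worsens to $n^{-(2-a_1)/2}$ when the revision dates are independent of the noise. For $2\le a_1<3$ we find the rate at which the value grows as $\kappa\downarrow0$. Finally, for $\kappa>0$ the value is finite exactly when $a_1<3$, or when $a_1=3$ and $\kappa$ is at least an explicit critical cost.
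\end{abstract}

\tableofcontents

\section{Introduction}

A firm that replaces virgin inputs by recycled ones changes its own marginal cost, and its best price moves with that cost. Xie and Gao \cite{XG} model this interaction by a recycling rate $r$ that diffuses in $[0,1]$, is raised by investment, and is reflected at both ends. When the price elasticity $a_1$ exceeds one, their optimal price is
\[
p^*=\frac{a_1c_v(1-r)}{a_1-1},
\]
where $c_v$ is the unit cost of virgin resources. This price has infinite variation on every time interval. A firm that revises its price finitely often can only approximate it.

In this article we determine how good such an approximation can be. We charge a \emph{menu cost} $\kappa$ for each revision, or we limit the number of revisions, and we optimize over revision dates, prices and investment together. In regular problems the loss is of order $\sqrt\kappa$, or of order $1/n$ with $n$ revisions, and it accumulates throughout the state space. The model of \cite{XG} behaves differently because the noise drives the recycling rate to one, where marginal cost vanishes. The leading loss arises in a thin layer near that boundary.

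Our strategy is to solve the pricing problem for an arbitrary investment policy, with errors that are controlled uniformly in that policy. To leading order, the menu cost then acts as a tax on the upper regulator of $r$ if $a_1<2$. If $2\le a_1<3$, the whole net revenue acts as a subsidy on that regulator. The optimization over investment is carried out last.

\subsection{Contributions}

All results concern the dynamics and demand of \cite{XG}, recalled in Section~\ref{sec:model}, with $a_1>1$. As in the Hamilton--Jacobi--Bellman (HJB) equation of \cite{XG} for this range, prices are not capped.

(i) For $1<a_1<2$, the least possible loss under a menu cost $\kappa\downarrow0$ is asymptotic to
\[
\Lambda(a_1)\,\cU^*\Big(\frac{2a_0c_v^{1-a_1}}{\sigma^2}\Big)^{1/(3-a_1)}\kappa^{(2-a_1)/(3-a_1)} .
\]
Here $a_0$ is the market potential, $\sigma$ is the volatility, and $\cU^*$ is the expected discounted upper regulator under the frictionless optimum. The number $\Lambda(a_1)>0$ depends only on the elasticity. We also obtain the sharp constant in the loss of order $n^{-(2-a_1)}$ under a budget of $n$ expected discounted revisions (Theorem~\ref{thm:loss}).

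(ii) For $1<a_1<2$, if the revision dates are independent of the noise, the least loss has exact order $n^{-(2-a_1)/2}$ (Theorem~\ref{thm:clock}). Such a schedule needs on the order of $n^2$ revisions to match $n$ state-dependent ones.

(iii) For $2\le a_1<3$, we reduce the value asymptotically, as $\kappa\downarrow0$, to that of a problem without pricing, and we find its exact order of growth (Theorem~\ref{thm:growth}).

(iv) For $\kappa>0$, the value is finite if and only if $a_1<3$, or $a_1=3$ and $\kappa\ge 4a_0/(3\sigma^2c_v^2)$ (Theorem~\ref{thm:critical}).

\subsection{Related literature}

The model of \cite{XG} adds reflected noise to the deterministic recycling model of Schlosser, Chenavaz and Dimitrov \cite{SCD}. In both, the price can be changed continuously at no cost. Menu costs under Brownian shocks go back to Barro \cite{Barro}. Dixit \cite{Dixit} found the approximation in which the inaction band has width of order $\kappa^{1/4}$ and the loss has order $\sqrt\kappa$. Revision at fixed or Poisson dates is associated with Taylor \cite{Taylor} and Calvo \cite{Calvo}.

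The closest mathematical results are those of Fukasawa \cite{Fuk} and of Cai, Rosenbaum and Tankov \cite{CRT,CRT2}. For quadratic tracking of an uncontrolled semimartingale with a positive continuous weight, they give sharp asymptotic lower bounds of order $1/n$ and $\sqrt\kappa$. See \cite{AMS} for fixed costs in portfolio choice. In our problem the weight is unbounded at a boundary that the process reaches, and the integral that would give their constant diverges. Their results therefore identify neither the exponent nor the constant found here.

In discrete hedging, irregular payoffs slow convergence on uniform grids \cite{GT}. Suitable deterministic grids can restore the regular rate \cite{Geiss}, and stopping times do not improve it \cite{GG}. Our singularity lies in space rather than at a terminal date. No schedule restores the regular rate, and stopping times double the exponent.

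We use three known ideas. Concave majorants solve one-dimensional stopping and impulse problems \cite{DK,Egami}. Crossings of a thin layer count local time, as in L\'evy's downcrossing theorem \cite{KS}. Away from the boundary, our schedule uses the band widths of \cite{Dixit,Fuk}.

\subsection{Organization}

Section~\ref{sec:motivation} explains the exponents in a simplified setting. Section~\ref{sec:model} formulates the control problem and the boundary-layer problem. Section~\ref{sec:opt} proves a verification lemma, constructs schedules that attain its bound asymptotically, and derives the four theorems. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. The frictionless HJB equation is treated in Appendix~\ref{app}.

\subsection{Notation}

We write $a=a_1$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. For a process $\xi$ and the discount rate $\alpha>0$, we put
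\[
\av{\xi}=E\int_0^\infty e^{-\alpha t}\xi_t\,dt .
\]
The positive constants $c,C$ may change from line to line. They depend only on the model parameters and on any subscripts. The symbol $\sim$ means that the ratio tends to one, and $\asymp$ means that it is eventually bounded above and below by positive constants. The space $W^{2,1}$ consists of the $C^1$ functions on $[0,1]$ with absolutely continuous derivative.

\section{Motivation}\label{sec:motivation}

Let $y=1-r$ and $z=p/c_v$. Up to a factor that does not involve the price, the revenue rate and its maximum are
\[
f(z,y)=(z-y)z^{-a},\qquad g(y)=\max_{z>0}f(z,y)=my^{1-a},\qquad m=\frac{(a-1)^{a-1}}{a^a}.
\]
The function $f(z,\cdot)$ is the tangent to the convex function $g$ at $x=(a-1)z/a$. We call this the price \emph{aimed at} $x$. Its loss rate is $\Delta(y,x)=g(y)-g(x)-g'(x)(y-x)$, and
\begin{equation}\label{eq:breg}
\Delta(y,x)\le C\min(x,y)^{-1-a}(y-x)^2,\qquad \Delta(y,x)\le g(y)\ \text{ for } y\le x .
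\end{equation}

Suppose for the moment that $y$ is a reflected Brownian motion with generator $d^2/dy^2$ and that there is no discounting. The classical heuristic, which no proof below uses, resets the price when $y$ leaves a band of half-width $\epsilon$. This costs about $g''(y)\epsilon^2/12+2\kappa/\epsilon^2$ per unit time. The minimum over $\epsilon$ is a multiple of $\sqrt\kappa\,y^{-(a+1)/2}$, which is not integrable at zero for any $a>1$. The best band is as wide as $y$ itself when $y$ is of order $\kappa^{1/(3-a)}$. This is the width of our boundary layer.

The special role of $a=3$ appears in a single price spell. Holding the price $z$ from the state $s$ until the state first reaches $[2z,\infty)$ earns
\[
\phi_z(s)=\tfrac16z^{-a}(z+s)\big((2z-s)^+\big)^2 .
\]
Indeed $\phi_z'(s)=-\frac12z^{-a}s(2z-s)^+$, so $\phi_z''=-f(z,\cdot)$ on $[0,2z)$. For later use we record that
\begin{equation}\label{eq:phi}
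\phi_z''\le-f(z,\cdot)\ \text{a.e.},\quad \phi_z'(0)=0,\quad 0\le\phi_z\le\phi_z(0)=\tfrac23z^{3-a},\quad |\phi_z'(s)|\le2^{a-1}s^{2-a}.
\end{equation}
As $z\downarrow0$, the revenue of one spell vanishes if $a<3$ and is unbounded if $a>3$.

\section{Stochastic model}\label{sec:model}

\subsection{Basic assumptions}

Fix $a>1$, $\gamma>1$, positive constants $\sigma,\delta,\alpha,C_L,a_0,a_2,c_v$, and $r(0)\in[0,1]$. Under the investment rate $u\ge0$, the recycling rate of \cite{XG} satisfies
\[
dr=\big(\gamma u^{1/\gamma}(1-r)-\delta r\big)dt+\sigma\,dW+dL-dU .
\]
The continuous nondecreasing regulators $L$ and $U$ start at zero and increase only at $r=0$ and $r=1$, respectively. We work with $Y=1-r$ and $y_0=1-r(0)$, so that
\begin{equation}\label{eq:sde}
dY=\beta\,dt-\sigma\,dW+dU-dL,\qquad \beta=\delta(1-Y)-\gamma u^{1/\gamma}Y .
\end{equation}
Demand is $a_0p^{-a}r^{a_2}$ and the unit cost is $c_v(1-r)$. Put
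\[
\nu=\sigma^2/2,\qquad A=a_0c_v^{1-a},\qquad \rho(y)=(1-y)^{a_2},\qquad G=A\rho g .
\]
With the normalized price $Z=p/c_v$, the revenue rate net of production cost is
\[
\Pi=A\rho(Y)f(Z,Y)\le G(Y).
\]

\subsection{Joint stochastic control framework}

An \emph{investment system}, denoted by $u$, is a weak solution of \eqref{eq:sde} with a progressively measurable investment rate such that $\cC:=\av u<\infty$. We associate with it
\[
\cU=E\int_0^\infty e^{-\alpha t}dU,\qquad \cL=E\int_0^\infty e^{-\alpha t}dL,\qquad \cI=1+\av{u^{1/\gamma}} .
\]
By Jensen's and Young's inequalities, for every $\epsilon>0$,
\begin{equation}\label{eq:young}
\cI\le1+C\,\cC^{1/\gamma},\qquad \cI\le\epsilon\,\cC+C_\epsilon .
\end{equation}

A \emph{schedule} consists of stopping times $0=\tau_0\le\tau_1\le\cdots$ tending to infinity, and of $\mathcal F_{\tau_j}$-measurable positive prices held on $[\tau_j,\tau_{j+1})$. We require that $\av{|\Pi|}<\infty$ and that the expected discounted number of revisions
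\[
\cN=E\sum_{j\ge1}e^{-\alpha\tau_j}
\]
be finite. A \emph{policy} is an investment system together with a schedule. Its profit before menu costs is $J=\av\Pi-\cC-C_L\cL$. For $\kappa,n>0$ we define
\[
V_\kappa=\sup\,(J-\kappa\cN),\qquad V^{(n)}=\sup\{J:\cN\le n\}.
\]
Let $\overline V^{(n)}$ be the second supremum restricted to policies whose sequence $(\tau_j)$ is independent of $W$. In that class, prices and investment may still use all available information. The frictionless value of \cite{XG} is
\[
V_0=\sup_uJ_0(u),\qquad J_0(u)=\av{G(Y)}-\cC-C_L\cL .
\]
Finally, let $\cP_\kappa(u)$ be the supremum of $\av\Pi-\kappa\cN$ over schedules for a fixed system $u$. Then $V_\kappa=\sup_u(\cP_\kappa(u)-\cC-C_L\cL)$.

Most proofs apply It\^o's formula to a test function $w_t(\cdot)$ that is replaced, by an adapted choice, at stopping times that do not accumulate. Let $\Sigma(w)$ be the expected discounted sum of the jumps of $t\mapsto w_t(Y_t)$, the initial value being counted as a jump at time zero. If $w_t(Y_t)$ is uniformly bounded and each $w_t$ has a Lipschitz derivative, then
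\begin{equation}\label{eq:ito}
\av{\nu w''(Y)+\beta w'(Y)-\alpha w(Y)}+E\int_0^\infty e^{-\alpha t}\big(w_t'(0)\,dU-w_t'(1)\,dL\big)+\Sigma(w)=0 .
\end{equation}
In each application we localize the stochastic integral and pass to the limit by dominated convergence, or by monotone convergence for terms of one sign. Suppose instead that $w_t$ is Lipschitz and that $w_t''$ is a measure bounded above by a bounded function. Then the It\^o--Tanaka formula \cite{KS} gives \eqref{eq:ito} with that function in place of $w_t''$ and with $\ge$ in place of $=$.

\begin{lemma}\label{lem:occ}
Every investment system satisfies $c\le\cU\le C\cI^{1/2}$ and $\cL\le C\cI$. For every $h\in L^1(0,1)$,
\begin{equation}\label{eq:occ}
\av{|h(Y)|}\le C\cI\int_0^1|h|,\qquad \Big|\nu\av{h(Y)}-\cU\int_0^1h\Big|\le C\cI\int_0^1y|h(y)|\,dy .
\end{equation}
Moreover, \eqref{eq:ito} holds for every fixed $w\in W^{2,1}$.
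\end{lemma}

\begin{proof}
Taking $w(y)=(y-\frac12)^2$ in \eqref{eq:ito} gives $\cU+\cL\le C\cI$. For continuous $h\ge0$, take $w(y)=\int_y^1(x-y)h(x)\,dx$. Both $w(y)$ and $y|w'(y)|$ are at most $\int_0^1xh(x)\,dx$. Hence
\[
\Big|\nu\av{h(Y)}-\cU\int_0^1h\Big|\le C\cI\int_0^1xh(x)\,dx+\delta\av{|w'(Y)|}.
\]
Since $|w'|\le\int_0^1h$, this proves the first bound in \eqref{eq:occ}. Applying that bound to $|w'|$, whose integral is $\int_0^1xh(x)\,dx$, proves the second. The discounted occupation measure thus has a bounded density. Therefore \eqref{eq:occ} and \eqref{eq:ito} extend by approximation in $L^1$.

With $h=\one_{[0,\epsilon]}$ we get $\epsilon\,\cU\le\nu/\alpha+C\cI\epsilon^2$. The choice $\epsilon=\cI^{-1/2}$ gives the upper bound on $\cU$. The lower bound follows from $0\le Y_1\le1+\delta-\sigma W_1+U_1$, which implies $\cU\ge e^{-\alpha}E(\sigma W_1-1-\delta)^+$.
\end{proof}

\subsection{Hamilton--Jacobi--Bellman equation}

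In the variable $y$, the frictionless equation of \cite{XG} reads
\begin{equation}\label{eq:hjb}
\nu Q''+H(y,Q')+G-\alpha Q=0,\qquad Q'(0)=0,\quad Q'(1)=-C_L,
\end{equation}
where
\[
H(y,\xi)=\sup_{u\ge0}\big\{(\delta(1-y)-\gamma u^{1/\gamma}y)\xi-u\big\}=\delta(1-y)\xi+(\gamma-1)(y\xi^-)^{\gamma/(\gamma-1)} .
\]
Since $G$ is unbounded, no solution belongs to $C^2[0,1]$. We therefore cannot use \cite[Proposition 2]{XG} as stated. We use the following substitute, proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:hjb}
Let $1<a<2$. Equation \eqref{eq:hjb} has a solution $Q\in W^{2,1}$. The bounded feedback $u^*(y)=(yQ'(y)^-)^{\gamma/(\gamma-1)}$ satisfies $J_0(u^*)=V_0=Q(y_0)$. Put $\cU^*=\cU(u^*)$ and $\cR(u)=V_0-J_0(u)$. Then, for all $u$ and all $\epsilon>0$,
\begin{equation}\label{eq:stab}
\cI(u)\le C(1+\cR(u)),\qquad |\cU(u)-\cU^*|\le\epsilon+C_\epsilon\cR(u).
\end{equation}
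\end{proposition}

\subsection{Boundary-layer problem}

Let $1<a<3$ and $b\ge1$. The layer problem is the driftless, undiscounted problem of Section~\ref{sec:motivation}, with unit menu cost, stopped at $b$. It suffices to consider finite decision trees, which we call \emph{plans}.

The only plan from $b$ is empty and has value zero. A plan from $s\in[0,b)$ posts a price $z>0$ and holds it until the state leaves an interval containing $s$. This interval is either $(s_-,s_+)$ with $0\le s_-<s_+\le b$, or $[0,s_+)$ with $s_+\le b$. At each exit point the plan continues with a plan of smaller depth from that point. Let $v$ solve $v''=-f(z,\cdot)$ on the interval and equal the value of the continuation at each exit point. For an interval of the second type we also impose $v'(0)=0$. The value of the plan is $v(s)-1$.

Let $\psi_b(s)$ be the supremum of the values of all plans from $s$. For $a\ne2$, put
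\begin{equation}\label{eq:lambdab}
\lambda_b=\frac{\psi_b(0)}b-\frac{m\,b^{2-a}}{(2-a)(3-a)} .
\end{equation}
These numbers depend only on $a$ and $b$. We also set
\[
P_z(s)=z^{-a}\Big(\frac{zs^2}2-\frac{s^3}6\Big),\qquad z_*=(3/2)^{1/(3-a)},\qquad g_*(s)=\sup_{z\ge z_*}f(z,s).
\]
Then $P_z''=f(z,\cdot)$, $P_z'(0)=0$ and $0\le g_*\le1$.

\begin{lemma}\label{lem:layer}
For $0\le s\le b$,
\begin{equation}\label{eq:psibound}
-1\le\psi_b(s)\le\Psi(s):=\int_s^b\!\!\int_0^xg_*(t)\,dt\,dx\le b(b-s).
\end{equation}
For $z>0$, let $M_z$ be the least nonincreasing concave majorant of $F_z=\psi_b+P_z$ on $[0,b]$. Then $F_z\le M_z\le F_z+1$. For each $z_0>0$, the functions $M_z-P_z$ with $z\ge z_0$ have a common Lipschitz constant.
\end{lemma}

\begin{proof}
Holding the price $b$ until the state reaches $b$ gives $\psi_b\ge-1$. We prove the upper bound by induction on the depth of a plan with first price $z$. By \eqref{eq:phi}, the function $\hat v=\Psi+\phi_z\one_{\{z\le z_*\}}$ satisfies
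\[
\hat v''\le-f(z,\cdot),\qquad \hat v'(0)=0,\qquad \Psi\le\hat v\le\Psi+1 .
\]
Thus $\hat v-v$ is concave and is nonnegative at the exit points. For an interval of the second type it also has zero slope at $0$. Hence $v\le\hat v\le\Psi+1$, which completes the induction.

In any plan, $v+P_z$ is affine on the first interval, and it is constant on an interval of the second type. Choosing nearly optimal continuations therefore gives
\begin{equation}\label{eq:bellman}
F_z(s)+1\ge\frac{(t-s)F_z(x)+(s-x)F_z(t)}{t-x}\quad(x<s<t),\qquad F_z(s)+1\ge F_z(t)\quad(s<t).
\end{equation}
Now $M_z(s)$ is the supremum of the values taken by chords of $F_z$ at points $s'\ge s$, degenerate chords included. Each such value is at most the value of $F_z$ at an endpoint lying in $[s,b]$, or the value of the chord at $s$. So \eqref{eq:bellman} gives $M_z\le F_z+1$.

For $z\ge z_0$, the derivatives $P_z'$ are uniformly bounded on $[0,b]$. By \eqref{eq:psibound}, $F_z(s)\le F_z(b)+K(b-s)$ with $K$ independent of $z$. Hence $M_z$ obeys the same bound, and $M_z(b)=F_z(b)$. By concavity and monotonicity, all slopes of $M_z$ lie in $[-K,0]$.
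\end{proof}

\begin{remark}
The price can be eliminated from \eqref{eq:bellman} by maximizing over $z$. By induction on depth, $\psi_b$ is then the least function vanishing at $b$ that satisfies the linear inequalities
\begin{align*}
\psi(s)+1&\ge\frac{(t-s)\psi(x)+(s-x)\psi(t)}{t-x}+\frac{(s-x)(t-s)}2\,g\Big(\frac{x+s+t}3\Big)&&(x<s<t),\\
\psi(s)+1&\ge\psi(t)+\frac{t^2-s^2}2\,g\Big(\frac{t^3-s^3}{3(t^2-s^2)}\Big)&&(s<t).
\end{align*}
\end{remark}

\section{Optimality}\label{sec:opt}

We first bound the net revenue of every schedule, and then construct schedules that nearly attain the bound. Both steps hold for every investment system.

\subsection{Verification and attainment}

Throughout this subsection $1<a<3$, and
\[
\theta=\frac{a+1}2\in(1,2),\qquad \ell=\Big(\frac{\nu\kappa}A\Big)^{1/(3-a)},\qquad X=Y/\ell .
\]
By homogeneity,
\begin{equation}\label{eq:scale}
\Pi=\frac{\kappa\nu}{\ell^2}\rho(Y)f(Z/\ell,X),\qquad G(Y)=\frac{\kappa\nu}{\ell^2}\rho(Y)g(X).
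\end{equation}
Fix $b\ge1$, and take $\kappa\le1$ so small that $b\ell\le\frac12$. Constants in $O(\cdot)$ may depend on $b$ and on the number $\eta$ introduced below. They never depend on $\kappa$ or on the policy.

Let $\zeta_1$ be the first time at which $X=0$. Let $\zeta_j'$ be the first time after $\zeta_j$ at which $X=b$, and $\zeta_{j+1}$ the first time after $\zeta_j'$ at which $X=0$. The intervals $[\zeta_j,\zeta_j')$ are the \emph{inner phases}. Let $\chi$ be the indicator of the remaining time, the \emph{outer phases}. The regulator $U$ increases only in inner phases. Put $\cM=E\sum_je^{-\alpha\zeta_j}$.

Consider a test function $w_t(s)$ of $s=y/\ell$ that vanishes along the path when $s>b$, and satisfies $w_t=O(1)$ and $w_t'(s)=O(s^{1-\theta})$ on $(0,b]$. By \eqref{eq:occ},
\[
\av{X^{1-\theta}\one_{\{X\le b\}}}=O(\ell\,\cI).
\]
Also $|\beta|/\ell\le\delta/\ell+\gamma u^{1/\gamma}X$, and $X^{2-\theta}$ is bounded on $\{X\le b\}$. So the drift and discount terms in \eqref{eq:ito} are $O(\cI)$, and
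\begin{equation}\label{eq:layerito}
\frac\nu{\ell^2}\av{w''(X)}+\frac1\ell E\int_0^\infty e^{-\alpha t}w_t'(0)\,dU+\Sigma(w)=O(\cI).
\end{equation}
The function $\rho(\ell s)w_t(s)$ has second derivative $\rho w_t''+O(\ell s^{1-\theta})$, and its slope at zero is $w_t'(0)+O(\ell)$. Therefore we also have
\begin{equation}\label{eq:layerito2}
\frac\nu{\ell^2}\av{\rho(Y)w''(X)}+\frac1\ell E\int_0^\infty e^{-\alpha t}w_t'(0)\,dU+\Sigma(\rho w)=O(\cI).
\end{equation}

\begin{lemma}\label{lem:phase}
We have $\cM=\cU/(b\ell)+O(\cI)$. If $k\ge0$ is measurable and $k(s)=O(s^{-\theta})$ on $(0,b]$, then
\[
\frac\nu{\ell^2}\av{\chi\,k(X)\one_{\{X\le b\}}}=\frac{\cU}{b\ell}\int_0^bsk(s)\,ds+O(\cI).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:layerito} to $w_t(s)=(1-\chi_t)(b-s)$. It jumps by $b$ at each $\zeta_j$ and nowhere else, which gives the first claim. For bounded $k$, apply \eqref{eq:layerito} to
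\[
w_t(s)=\chi_t\int_{\min(s,b)}^b(x-s)k(x)\,dx .
\]
Apart from its bounded initial value, this function jumps only at the times $\zeta_j$, by $-\int_0^bsk(s)\,ds$. The error depends only on the constant in $k=O(s^{-\theta})$, so monotone convergence gives the general case.
\end{proof}

\begin{lemma}[Verification Lemma]\label{lem:verif}
For each $\eta\in(0,1)$ and every investment system,
\[
\cP_{(1+\eta)\kappa}(u)\le\av{\chi G(Y)}+\frac{\psi_b(0)+2}b\,\frac{\kappa\,\cU}\ell+O(\kappa\cI).
\]
\end{lemma}

\begin{proof}
Define $z_\eta$ by $\frac23z_\eta^{3-a}=\eta$, and put
\[
v_z=\begin{cases}M_z-P_z,&z\ge z_\eta,\\ M_b-P_b+\phi_z,&z<z_\eta.\end{cases}
\]
Here $M_b-P_b$ corresponds to the price $b$. It is concave because $f(b,\cdot)\ge0$ on $[0,b]$. Lemma~\ref{lem:layer}, \eqref{eq:phi} and the inequality $2-a\ge1-\theta$ show that, uniformly in $z>0$,
\[
\psi_b\le v_z\le\psi_b+1+\eta,\qquad v_z''\le-f(z,\cdot),\qquad v_z'(0)\le0,\qquad v_z'(s)=O(s^{1-\theta}).
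\]
The second inequality holds in the sense of measures. Each $v_z$ is Lipschitz. The map $z\mapsto M_z$ is continuous in the uniform norm, so $v_z$ is measurable in $z$.

Given any schedule, take $w_t=(1-\chi_t)v_{Z_t/\ell}$. The jump of $\rho w$ at $\zeta_j$ is at most $\psi_b(0)+2$. At a revision within an inner phase it is at most $1+\eta$. At $\zeta_j'$ it is nonpositive, since $v_z(b)\ge\psi_b(b)=0$. The inequality form of \eqref{eq:layerito2}, together with \eqref{eq:scale}, gives
\[
\kappa^{-1}\av{(1-\chi)\Pi}\le(\psi_b(0)+2)\cM+(1+\eta)\cN+O(\cI).
\]
Now use Lemma~\ref{lem:phase}, and bound $\Pi$ by $G(Y)$ in the outer phases.
\end{proof}

\begin{lemma}[Attainment]\label{lem:attain}
There is a constant $C_1$, depending only on $a$, such that every investment system satisfies
\[
\cP_\kappa(u)\ge\av{\chi G(Y)}+\Big(\frac{\psi_b(0)}b-C_1b^{1-\theta}\Big)\frac{\kappa\,\cU}\ell-O(\sqrt\kappa\,\cI).
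\]
\end{lemma}

\begin{proof}
\emph{Inner phases.} Fix a plan from $0$ with value at least $\psi_b(0)-1$. Run it on $X$ in every inner phase, multiplying its prices by $\ell$. Let $\cN_{\rm in}$ be the expected discounted number of prices posted in inner phases. Since the plan is finite, $\cN_{\rm in}=O(\cM)=O(\cI/\ell)$.

Let $w_t$ be the function $v$ of the current spell in inner phases, and zero otherwise. Then $w_t'(0)=0$ whenever $U$ increases. The process $w_t(X_t)$ jumps by at least $\psi_b(0)$ at $\zeta_j$ and by exactly $1$ at each later posting of that phase. It does not jump at $\zeta_j'$. Since $\rho(0)=1$ and $\rho(Y)=1-O(\ell)$ in inner phases, \eqref{eq:layerito2} gives
\begin{equation}\label{eq:inner}
\kappa^{-1}\av{(1-\chi)\Pi}-\cN_{\rm in}\ge(\psi_b(0)-1)\cM-O(\cI).
\end{equation}

\emph{Outer phases.} Let $q=4/(3-a)$ and $s_k=b\,(k/\lceil b^{1/q}\rceil)^q$ for $k\ge0$. Then $b$ is one of the points $s_k$, and $2^{-q}k^q\le s_k\le k^q$. When $X$ is at $s_k$ with $k\ge1$, post the price aimed at $\ell s_k$ and hold it until $X$ reaches $s_{k-1}$ or $s_{k+1}$. Repeat until $X$ reaches $s_0=0$. If $X_0>0$, start with the index $k$ for which $s_{k-1}<X_0\le s_k$.

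For $k\ge1$, both gaps adjacent to $s_k$ are comparable to $s_k^{\theta/2}$. Define
\[
n_k(s)=\frac{(s-s_{k-1})(s_{k+1}-s)}{(s_k-s_{k-1})(s_{k+1}-s_k)} .
\]
On $(s_{k-1},s_{k+1})$ we have, with constants depending only on $a$,
\[
\Delta(s,s_k)\le Cs^{-\theta},\qquad 0\le n_k\le C,\qquad |n_k'|\le Cs^{-\theta/2},\qquad |n_k''|\le Cs^{-\theta}.
\]
The first bound follows from \eqref{eq:breg} and $1+a=2\theta$. When $k=1$ and $s\le s_1$, we use instead $\Delta\le g$ and $a-1\le\theta$.

Apply \eqref{eq:ito} to $\chi_tn_k(y/\ell)$, where $k$ is the current index. This process starts at a nonnegative value. It jumps by $1$ at each revision in an outer phase and has no other jumps. Hence the expected discounted number $\cN_{\rm out}$ of these revisions satisfies
\[
\cN_{\rm out}\le\frac{C\nu}{\ell^2}\av{\chi X^{-\theta}}+C\ell^{\theta/2-1}\big(\av{\delta Y^{-\theta/2}+\gamma u^{1/\gamma}}+\cL\big)+C .
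\]
Since $\theta/2<1$ and $\ell^{\theta/2-1}$ is a multiple of $\kappa^{-1/4}$, Lemma~\ref{lem:occ} bounds the last two terms by $O(\kappa^{-1/4}\cI)$. Adding the lost revenue, we obtain
\begin{equation}\label{eq:outer}
\av{\chi(G(Y)-\Pi)}+\kappa\cN_{\rm out}\le C\frac{\kappa\nu}{\ell^2}\av{\chi X^{-\theta}}+O(\kappa^{3/4}\cI),
\end{equation}
where $C$ depends only on $a$. Use Lemma~\ref{lem:phase} on $\{X\le b\}$ and \eqref{eq:occ} on $\{X>b\}$. This gives
\[
\frac{\kappa\nu}{\ell^2}\av{\chi X^{-\theta}}\le\Big(\frac1{2-\theta}+\frac1{\theta-1}\Big)b^{1-\theta}\frac{\kappa\,\cU}\ell+O\big((\kappa+\kappa\ell^{\theta-2})\cI\big),
\]
and $\kappa\ell^{\theta-2}$ is a multiple of $\sqrt\kappa$.

The schedule uses finitely many prices and trigger levels and has $\cN<\infty$, so it is admissible. Combine \eqref{eq:inner}, \eqref{eq:outer} and Lemma~\ref{lem:phase}, noting that $1/b\le b^{1-\theta}$.
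\end{proof}

To combine the two lemmas, set
\[
(\cB(u),\omega_\kappa)=\begin{cases}(\av{G(Y)},\sqrt\kappa),&1<a<2,\\ (0,1),&2\le a<3.\end{cases}
\]

\begin{proposition}\label{prop:transfer}
Let $1<a<3$.
\begin{enumerate}[(i)]
\item If $a\ne2$, the limit $\lambda=\lim_{b\to\infty}\lambda_b$ exists, and for all $b\ge1$,
\begin{equation}\label{eq:sandwich}
\lambda_b-C_1b^{(1-a)/2}\le\lambda\le\lambda_b+2/b .
\end{equation}
Write $\Lambda(a)=|\lambda|$. If $a>2$, then $\lambda>0$. If $a<2$, then $\lambda<0$ and
\begin{equation}\label{eq:explicit}
\Lambda(a)\ge\frac{(a-1)^2}{2a(2-a)}\Big(\frac32\Big)^{(2-a)/(3-a)} .
\end{equation}
\item Put $S_\kappa=\lambda\kappa/\ell$ if $a\ne2$, and $S_\kappa=\frac A{4\nu}\log\frac1\kappa$ if $a=2$. For every $\epsilon>0$ there is $\kappa_\epsilon>0$ such that, for $\kappa\le\kappa_\epsilon$ and every investment system,
\begin{equation}\label{eq:transfer}
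\big|\cP_\kappa(u)-\cB(u)-S_\kappa\,\cU\big|\le\epsilon|S_\kappa|\,\cU+C_\epsilon\,\omega_\kappa\,\cI .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\chi=1$ on $\{X>b\}$ and $g(s)=O(s^{-\theta})$ on $(0,b]$. Lemma~\ref{lem:phase} with $k(s)=\rho(\ell s)g(s)$ gives
\[
\av{\chi G(Y)}=\av{G(Y)\one_{\{X>b\}}}+\frac{mb^{2-a}}{3-a}\,\frac{\kappa\,\cU}\ell+O(\kappa\cI).
\]
Apply \eqref{eq:occ} to $G\one_{[0,b\ell]}$ if $a<2$, and to $G\one_{(b\ell,1]}$ if $a\ge2$. Since $0\le1-\rho(y)\le Cy$ and $A\ell^{2-a}/\nu=\kappa/\ell$, we get
\[
\av{G(Y)\one_{\{X>b\}}}=\begin{cases}\cB(u)-\dfrac{mb^{2-a}}{2-a}\,\dfrac{\kappa\,\cU}\ell+O(\omega_\kappa\cI),&a\ne2,\\[2mm] S_\kappa\,\cU+O(\cI),&a=2.\end{cases}
\]
When $a=2$ the ratio $\kappa/\ell$ is constant. Then (ii) follows from Lemmas~\ref{lem:verif} and \ref{lem:attain} with $b=1$ and $\eta=\frac12$. When $a\ne2$, the same lemmas and \eqref{eq:lambdab} give
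\begin{align}
\cP_\kappa(u)-\cB(u)&\ge(\lambda_b-C_1b^{1-\theta})\,\kappa\,\cU/\ell-O(\omega_\kappa\cI),\label{eq:low}\\
\cP_{(1+\eta)\kappa}(u)-\cB(u)&\le(\lambda_b+2/b)\,\kappa\,\cU/\ell+O(\omega_\kappa\cI).\label{eq:up}
\end{align}
Here $\kappa/\ell=(A/\nu)^{1/(3-a)}\kappa^{(2-a)/(3-a)}$, so $\omega_\kappa=o(\kappa/\ell)$.

Take $u=0$, for which $\cU>0$. Let $\kappa\downarrow0$ and then $\eta\downarrow0$. The lower and upper limits of $(\cP_\kappa-\cB)\ell/(\kappa\,\cU)$ both lie in $[\lambda_b-C_1b^{1-\theta},\lambda_b+2/b]$, for every $b\ge1$. The lengths of these intervals tend to zero. This proves the existence of $\lambda$ and \eqref{eq:sandwich}.

If $a>2$, then \eqref{eq:psibound} and \eqref{eq:sandwich} give
\[
\lambda\ge\frac{mb^{2-a}}{(a-2)(3-a)}-\frac1b-C_1b^{(1-a)/2},
\]
which is positive for large $b$ because $a<3$. If $a<2$, then \eqref{eq:psibound} gives
\[
\lambda_b\le-\int_0^b(1-s/b)(g(s)-g_*(s))\,ds .
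\]
The function $g_*$ equals $f(z_*,\cdot)$ up to $(a-1)z_*/a$ and equals $g$ beyond. Direct integration gives $\int_0^\infty(g-g_*)=z_*^{2-a}(a-1)^2/(2a(2-a))$, which proves \eqref{eq:explicit}.

Finally, (ii) follows from \eqref{eq:low} and from \eqref{eq:up} applied with $\kappa/(1+\eta)$, on taking $b$ large and $\eta$ small.
\end{proof}

\subsection{The least loss below elasticity two}

\begin{theorem}\label{thm:loss}
Let $1<a<2$, and put
\[
\mu=\frac{2-a}{3-a}\in\big(0,\tfrac12\big),\qquad \Gamma=\Lambda(a)\,\cU^*\Big(\frac{2a_0c_v^{1-a}}{\sigma^2}\Big)^{1/(3-a)}>0 .
\]
Then, as $\kappa\downarrow0$ and $n\to\infty$,
\[
V_0-V_\kappa\sim\Gamma\kappa^\mu,\qquad V_0-V^{(n)}\sim\frac{(2-a)^{2-a}}{(3-a)^{3-a}}\,\Gamma^{3-a}\,n^{-(2-a)} .
\]
Both asymptotic losses are attained with the investment feedback $u^*$. Every family of policies with $J-\kappa\cN=V_\kappa-o(\kappa^\mu)$ pays menu costs $\kappa\cN\sim\mu\Gamma\kappa^\mu$.
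\end{theorem}

\begin{proof}
Here $S_\kappa<0$, $|S_\kappa|\,\cU^*=\Gamma\kappa^\mu$ and $\omega_\kappa=o(|S_\kappa|)$. Since $\cU\le C\cI$, estimate \eqref{eq:transfer} gives
\[
V_0-V_\kappa=\inf_u\big\{\cR(u)+|S_\kappa|\,\cU(u)+o(|S_\kappa|)\,\cI(u)\big\},
\]
where the $o(\cdot)$ is uniform in $u$. At $u=u^*$ the expression in braces is $(\Gamma+o(1))\kappa^\mu$. By \eqref{eq:stab}, for every $u$ it is at least
\[
|S_\kappa|\big(\cU^*-\epsilon-o(1)\big)+\cR(u)\big(1-C_\epsilon|S_\kappa|\big).
\]
The last term is nonnegative for small $\kappa$. This proves the first formula, with attainment by $u^*$.

Consider a family of policies with $J-\kappa\cN=V_\kappa-o(\kappa^\mu)$. For fixed $t>0$ we have $V_{t\kappa}\ge J-t\kappa\cN$, and hence
\[
(t-1)\kappa\cN\ge\Gamma(t^\mu-1)\kappa^\mu-o(\kappa^\mu).
\]
Letting $t$ tend to $1$ from each side gives $\kappa\cN\sim\mu\Gamma\kappa^\mu$. Therefore $V_0-J\sim(1-\mu)\Gamma\kappa^\mu$.

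Put $\kappa_n=(\mu\Gamma/n)^{3-a}$, so that $n\kappa_n=\mu\Gamma\kappa_n^\mu$. Then
\[
V_0-V^{(n)}\ge V_0-V_{\kappa_n}-n\kappa_n\sim(1-\mu)\Gamma\kappa_n^\mu .
\]
Conversely, take a family as above that uses $u^*$, at $\kappa=(1+\epsilon)\kappa_n$. It has $\cN\le n$ for large $n$, and its loss is asymptotic to $(1+\epsilon)^\mu(1-\mu)\Gamma\kappa_n^\mu$. Let $\epsilon\downarrow0$ and substitute the value of $\kappa_n$.
\end{proof}

The next theorem covers all deterministic calendars and all independent random clocks.

\begin{theorem}\label{thm:clock}
Let $1<a<2$. Then $V_0-\overline V^{(n)}\asymp n^{-(2-a)/2}$ as $n\to\infty$. This order is attained by $u^*$ with equally spaced revisions.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take a policy in this class with $\cN\le n$. Its loss is
\[
V_0-J=\cR(u)+\av{G(Y)-\Pi}.
\]
We may assume that the loss is at most $1$, so that $\cI\le C$ by \eqref{eq:stab}. Put $h=e^{-3\alpha}/(2n)$ with $n$ large, and $B=-\sigma W$.

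Let $\overline Y$ be $y_0+\delta t+B_t$ reflected at zero only. Considering the last zero of $Y$ before time $t$, and using $\beta\le\delta$, we see that $Y_t\le\overline Y_t$. The density of $\overline Y_t$ is jointly continuous and strictly positive on $\{t>0\}\times[0,\infty)$, by the explicit distribution function in \cite{Harrison}. For $t\in[1,2]$ define the events
\begin{align*}
E_t^1&=\{\text{no revision occurs in }(t,t+h]\},\\
E_t^2&=\Big\{\overline Y_t\le\sqrt h,\ \ \sup_{0\le s\le h}\big|B_{t+s}-B_t-10s/\sqrt h\big|\le\sqrt h\Big\},\\
E_t^3&=\Big\{\gamma\int_t^{t+h}u_s^{1/\gamma}ds\le\tfrac1{14}\Big\}.
\end{align*}
The expected number of revisions up to time $3$ is at most $e^{3\alpha}n$, so $\int_1^2P(E_t^1)\,dt\ge\frac12$. Independence of increments and Brownian scaling give $P(E_t^2)\ge c\sqrt h$. Markov's inequality gives $\int_1^2(1-P(E_t^3))\,dt\le Ch$. Since $E_t^1$ and $E_t^2$ are independent,
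\begin{equation}\label{eq:events}
\int_1^2P(E_t^1\cap E_t^2\cap E_t^3)\,dt\ge c\sqrt h-Ch .
\end{equation}

On $E_t^2$, the last-zero argument gives $Y_{t+s}\le(4+10s/h)\sqrt h\le14\sqrt h$ for $s\le h$. In particular, $L$ is constant on $[t,t+h]$. On $E_t^2\cap E_t^3$, equation \eqref{eq:sde} then gives $Y_{t+s}\ge(10s/h-2)\sqrt h$. Thus $Y\le5\sqrt h$ during the first tenth of $[t,t+h]$, and $Y\ge7\sqrt h$ during the last tenth.

On $E_t^1$ the price is aimed at a single point $x$ throughout this interval. If $x\ge6\sqrt h$, then $\Delta(Y,x)\ge\Delta(5\sqrt h,6\sqrt h)$ during the first tenth. Otherwise $\Delta(Y,x)\ge\Delta(7\sqrt h,6\sqrt h)$ during the last tenth. Both bounds are positive multiples of $h^{(1-a)/2}$. So the lost revenue on $[t,t+h]$ is at least $ch^{(3-a)/2}$ on the intersection of the three events. Integrating over $t$ and using \eqref{eq:events},
\[
h\,E\int_1^3(G(Y_s)-\Pi_s)\,ds\ge ch^{(3-a)/2}\sqrt h .
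\]
Hence the loss is at least $ch^{(2-a)/2}$.

\emph{Upper bound.} Use $u^*$ and $\tau_j=jh$ with $h=1/(\alpha n)$, so that $\cN\le n$. At time $\tau_j$, aim at $x_j=Y_{\tau_j}+\sqrt h$. Treating $y\ge x/2$ and $y<x/2$ separately in \eqref{eq:breg} gives, for $x\ge\sqrt h$,
\[
\Delta(y,x)\le g(y)\one_{\{y<\sqrt h\}}+Ch^{(1-a)/2}(y-x)^2/x^2 .
\]
Let $t\in[\tau_j,\tau_{j+1})$. The drift is bounded, and the reflection terms in It\^o's formula for $(Y_t-Y_{\tau_j})^2$ are nonpositive. Hence $E[(Y_t-x_j)^2\mid\mathcal F_{\tau_j}]\le Ch$. Jensen's inequality then gives
\[
E[(Y_t+\sqrt h)^{-2}\mid\mathcal F_{\tau_j}]\ge(x_j+C\sqrt h)^{-2}\ge c\,x_j^{-2}.
\]
By \eqref{eq:occ},
\[
\av{G(Y)-\Pi}\le C\av{g(Y)\one_{\{Y<\sqrt h\}}}+Ch^{(3-a)/2}\av{(Y+\sqrt h)^{-2}}\le Ch^{(2-a)/2}.\qedhere
\]
\end{proof}

\subsection{Higher elasticities and the critical menu cost}

Let $\cV(S)=\sup_u(S\,\cU-\cC)$. This is the value for a firm that sells nothing, pays no penalty, and receives $S$ per unit of the upper regulator.

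\begin{theorem}\label{thm:growth}
Let $2\le a<3$. Then $V_\kappa$ is finite for every $\kappa>0$, and as $\kappa\downarrow0$,
\[
V_\kappa\sim\cV(S_\kappa)\asymp\begin{cases}\big(\log\frac1\kappa\big)^{\frac{2\gamma}{2\gamma-1}},&a=2,\\[1mm] \kappa^{-\frac{a-2}{3-a}\cdot\frac{2\gamma}{2\gamma-1}},&2<a<3.\end{cases}
\]
In particular $V_0=\infty$.
\end{theorem}

\begin{proof}
We first show that $\cV(S)\asymp S^{2\gamma/(2\gamma-1)}$ as $S\to\infty$. Lemma~\ref{lem:occ} and \eqref{eq:young} give $\cU\le C(1+\cC^{1/(2\gamma)})$, which proves the upper bound.

For the lower bound take the constant investment $u=x^\gamma$ with $x\ge1$. Lemma~\ref{lem:occ} gives $\av{\one_{\{Y\le\epsilon\}}}\le C(\epsilon\sqrt x+\epsilon^2x)$. Taking $\epsilon$ to be a small multiple of $x^{-1/2}$ shows that $\av Y\ge cx^{-1/2}$. Formula \eqref{eq:ito} with $w(y)=y$ gives
\[
\cU\ge\gamma x\av Y-C\ge c\sqrt x-C .
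\]
Since $\cC=x^\gamma/\alpha$, it suffices to take $x$ equal to a small multiple of $S^{2/(2\gamma-1)}$.

By \eqref{eq:transfer}, \eqref{eq:young} and $\cL\le C\cI$, for $\epsilon\in(0,1)$ and small $\kappa$,
\[
(1+\epsilon)\,\cV\Big(\frac{1-\epsilon}{1+\epsilon}S_\kappa\Big)-C_\epsilon\le V_\kappa\le(1-\epsilon)\,\cV\Big(\frac{1+\epsilon}{1-\epsilon}S_\kappa\Big)+C_\epsilon .
\]
The function $\cV$ is convex and nondecreasing, and $\cV(2S)\le C\cV(S)$ for large $S$. Hence $\cV(S)\le\cV((1+\epsilon)S)\le(1+C\epsilon)\cV(S)$ for large $S$. Since $S_\kappa\to\infty$, the asymptotic formula follows. Finiteness extends to all $\kappa>0$ because $V_\kappa$ is nonincreasing in $\kappa$. The last claim follows from $V_0\ge V_\kappa$.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $a>1$ and $\kappa>0$. Then $V_\kappa<\infty$ if and only if $a<3$, or $a=3$ and
\[
\kappa\ge\kappa_*:=\frac{4a_0}{3\sigma^2c_v^2}.
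\]
If $a>3$, policies with zero investment and at most two revisions already earn arbitrarily large expected profits.
\end{theorem}

\begin{proof}
For $a<3$, finiteness follows from Proposition~\ref{prop:hjb} and Theorem~\ref{thm:growth}. When $a=3$ we have $\kappa_*=2A/(3\nu)$.

\emph{Finiteness for $a=3$ and $\kappa\ge\kappa_*$.} For small $z>0$, let $\Theta_z$ solve
\[
\Theta_z'(s)+\frac{\delta z}\nu(1-zs)\Theta_z(s)=(1-zs)^{a_2}(1-s),\qquad \Theta_z(0)=0 .
\]
In $C^1[0,3]$ we have the expansion
\[
\Theta_z(s)=s-\frac{s^2}2-z\Big[\frac\delta\nu\Big(\frac{s^2}2-\frac{s^3}6\Big)+a_2\Big(\frac{s^2}2-\frac{s^3}3\Big)\Big]+O(z^2).
\]
Thus the first positive zero of $\Theta_z$ is $\hat s_z=2+O(z)$, and $\Theta_z>0$ on $(0,\hat s_z)$. The term containing $a_2$ integrates to zero over $[0,2]$, so
\[
\int_0^{\hat s_z}\Theta_z(s)\,ds=\frac23-\frac{2\delta}{3\nu}z+O(z^2).
\]
Choose $z_0>0$ so small that these statements hold, $1<\hat s_z<3$, $3z_0\le\frac12$, and the integral is at most $\frac23$, for all $z\le z_0$. Define
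\[
q_z(y)=\frac A\nu\int_{\min(y/z,\,\hat s_z)}^{\hat s_z}\Theta_z(s)\,ds\quad(z\le z_0),\qquad q_z=0\quad(z>z_0).
\]
Each $q_z$ has a Lipschitz derivative. Uniformly in $z$, we have $0\le q_z\le\kappa_*$, $q_z'(0)=q_z'(1)=0$ and $y|q_z'(y)|\le C$. Moreover,
\[
\nu q_z''+\delta(1-y)q_z'+A\rho f(z,\cdot)\le Az_0^{-2}\quad\text{a.e.}
\]
Indeed, for $z\le z_0$ the left side vanishes on $(0,z\hat s_z)$ and is nonpositive beyond. For $z>z_0$ we use $f(z,\cdot)\le z^{-2}$.

Applying \eqref{eq:ito} to $w_t=q_{Z_t}$ gives $\av\Pi\le\kappa_*(1+\cN)+C\cI$ for every policy. By \eqref{eq:young}, $V_\kappa<\infty$ for $\kappa\ge\kappa_*$.

\emph{Divergence.} Let $a\ge3$ and $u=0$. Let $\zeta$ be the first zero of $Y$. Since $\cU>0$, we have $\pi_0:=Ee^{-\alpha\zeta}>0$. Fix an integer $N\ge1$, and put $z_j=\epsilon^{N+1-j}$ for $1\le j\le N$, with $\epsilon$ small. Hold $Z=1$ until $\zeta$. Then, for $j=1,\dots,N$ in turn, hold $Z=z_j$ until $Y$ reaches $2z_j$. Afterwards return to $Z=1$. The price $1$ earns nonnegative revenue, and $\cN\le(N+1)\pi_0$.

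Spell $j$ starts from a state $y\le2\epsilon z_j$. Since $\beta\ge0$, It\^o's formula for $Y^2$ bounds its conditional mean duration by $2z_j^2/\nu$. During this spell $|\phi_{z_j}'|$, $\phi_{z_j}$ and $(1-\rho)|f(z_j,\cdot)|$ are all at most $Cz_j^{2-a}$. It\^o's formula for $\phi_{z_j}$ now shows that the conditional expected revenue of the spell, discounted to its start, is
\[
\frac A\nu\phi_{z_j}(y)+O(z_j^{4-a})=z_j^{3-a}\Big(\frac{2A}{3\nu}+O(\epsilon)\Big).
\]
As $\epsilon\downarrow0$, the expected discount factor at the start of each spell tends to $\pi_0$. If $a>3$, the profit tends to infinity already for $N=1$. If $a=3$, we obtain
\[
V_\kappa\ge\pi_0\big(N\kappa_*-(N+1)\kappa\big)-C_L\cL .
\]
The right side is unbounded in $N$ when $\kappa<\kappa_*$.
\end{proof}

\section{Examples}\label{sec:examples}

The exponents and the critical cost are explicit, so we can evaluate them without simulation. We use the values $\sigma^2=2$, $\gamma=5$ and $c_v=0.2$ from \cite[Section 5]{XG}.

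\begin{example}[$1<a_1<2$]
At the elasticity $a_1=1.1$ used in \cite{XG}, the loss has order $\kappa^{9/19}$. With a budget of $n$ revisions it has order $n^{-0.9}$, and with dates independent of the noise it has order $n^{-0.45}$. At $a_1=3/2$ the three orders are $\kappa^{1/3}$, $n^{-1/2}$ and $n^{-1/4}$. In that case, halving a small loss takes four times as many state-dependent revisions. Menu costs then make up one third of the optimal loss, compared with one half in the classical band calculation.
\end{example}

\begin{example}[$a_1\ge2$]
As $\kappa\downarrow0$, the value has order $(\log(1/\kappa))^{10/9}$ at $a_1=2$ and order $\kappa^{-10/9}$ at $a_1=5/2$. At $a_1=3$ it is finite exactly when $\kappa\ge50a_0/3$. This critical cost does not depend on $\alpha$, $\gamma$, $\delta$, $a_2$ or $C_L$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For $1<a_1<2$, the continuously adjusted price of \cite{XG} cannot be approximated at the classical rates by any joint policy. The obstruction lies at full recycling. We have determined its size to leading order, both for a menu cost and for a budget of revisions. A positive menu cost also makes the value finite for every $a_1<3$. At $a_1=3$ this requires the critical cost $\kappa_*$, and above $3$ no menu cost suffices.

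We have characterized $\Lambda(a_1)$ as a limit with the error bound \eqref{eq:sandwich}, but we have not found it in closed form. Theorem~\ref{thm:clock} gives the exact order but not the best constant. We have also not described an exactly optimal schedule for fixed $\kappa$.

\appendix
\section{Proof of Proposition \ref{prop:hjb}}\label{app}

\emph{Existence.} As in \cite{XG}, we use a shooting argument. For $j\ge1$, let $H_j$ be defined like $H$ with $u$ restricted to $[0,j]$. It is globally Lipschitz in $\xi$, and $G\in L^1$ because $a<2$. Hence the equation in \eqref{eq:hjb}, with $H_j$ in place of $H$, has a unique solution $Q^k\in W^{2,1}$ with $Q^k(0)=k$ and $(Q^k)'(0)=0$. This solution depends continuously on $k$ in $C^1$.

The difference $D=Q^k-Q^0$ solves $\nu D''+\vartheta D'=\alpha D$ with $D(0)=k$, $D'(0)=0$ and a measurable coefficient $|\vartheta|\le C_j$. For $k\ne0$, an integrating factor shows that $D/k\ge1$ and $D'(1)/k\ge c_j>0$. Therefore some $k$ gives $(Q^k)'(1)=-C_L$. Call the corresponding solution $Q_j$.

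For every system with $u\le j$, formula \eqref{eq:ito} gives
\begin{equation}\label{eq:gap}
Q_j(y_0)-J_0(u)=\av{H_j(Y,Q_j'(Y))-\beta Q_j'(Y)+u}\ge0 .
\end{equation}
The maximizing feedback is bounded, so it defines a weak solution by Girsanov's theorem, and it gives equality. Thus $Q_j(y_0)=\sup_{u\le j}J_0(u)$ for every $y_0$. By Lemma~\ref{lem:occ} and \eqref{eq:young},
\begin{equation}\label{eq:coercive}
J_0(0)\ge-C,\qquad J_0(u)\le C\cI-\cC\le C-\cI .
\end{equation}
Hence $|Q_j|\le C$ uniformly in $j$.

Since $G\ge0$ and $H_j(y,\xi)\ge\delta(1-y)\xi$, we have $\nu Q_j''+\delta(1-y)Q_j'\le C$. Multiply by the integrating factor. Integrating from $0$ bounds $Q_j'$ above, and integrating up to $1$ bounds it below, both uniformly in $j$. For large $j$ the restriction $u\le j$ is therefore inactive, and $Q=Q_j$ solves \eqref{eq:hjb}. Identity \eqref{eq:gap} now holds with $Q$ and $H$ for every investment system. This proves $V_0=Q(y_0)=J_0(u^*)$.

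\emph{Stability.} The first bound in \eqref{eq:stab} follows from \eqref{eq:coercive}. For the second, write $x=u^{1/\gamma}$ and $x_*=u^*(Y)^{1/\gamma}$. The integrand in \eqref{eq:gap}, written with $Q$ and $H$, is at least
\[
x^\gamma-x_*^\gamma-\gamma x_*^{\gamma-1}(x-x_*).
\]
This expression is convex in $x$, nonnegative, and zero only at $x_*$. Since $x_*$ ranges over a compact set, the expression is at least $c_\epsilon|x-x_*|$ whenever $|x-x_*|\ge\epsilon$. Therefore
\[
\av{|x-x_*|}\le\epsilon/\alpha+C_\epsilon\cR(u).
\]
Let $\beta^*(y)=\delta(1-y)-\gamma u^*(y)^{1/\gamma}y$, which is continuous. Since $\alpha>0$, the linear problem
\[
\nu w''+\beta^*w'=\alpha w,\qquad w'(0)=-1,\quad w'(1)=0
\]
has a solution in $C^2[0,1]$. By \eqref{eq:ito},
\[
\cU(u)=w(y_0)-\gamma\av{Y(x-x_*)w'(Y)} .
\]
In particular $\cU^*=w(y_0)$, and $|\cU(u)-\cU^*|\le C\av{|x-x_*|}$. Renaming $\epsilon$ completes the proof. \qed

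\begin{thebibliography}{99}
\bibitem{AMS} A. Altarovici, J. Muhle-Karbe and H. M. Soner. Asymptotics for fixed transaction costs. \emph{Finance Stoch.} 19 (2015).
\bibitem{Barro} R. J. Barro. A theory of monopolistic price adjustment. \emph{Rev. Econ. Stud.} 39 (1972).
\bibitem{CRT} J. Cai, M. Rosenbaum and P. Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Ann. Appl. Probab.} 27 (2017). arXiv:1510.04295.
\bibitem{CRT2} J. Cai, M. Rosenbaum and P. Tankov. Asymptotic optimal tracking: feedback strategies. arXiv:1603.09472.
\bibitem{Calvo} G. A. Calvo. Staggered prices in a utility-maximizing framework. \emph{J. Monetary Econ.} 12 (1983).
\bibitem{DK} S. Dayanik and I. Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107 (2003).
\bibitem{Dixit} A. Dixit. Analytical approximations in models of hysteresis. \emph{Rev. Econ. Stud.} 58 (1991).
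\bibitem{Egami} M. Egami. A direct solution method for stochastic impulse control problems of one-dimensional diffusions. \emph{SIAM J. Control Optim.} 47 (2008).
\bibitem{Fuk} M. Fukasawa. Efficient discretization of stochastic integrals. \emph{Finance Stoch.} 18 (2014). arXiv:1204.0637.
\bibitem{GG} C. Geiss and S. Geiss. On an approximation problem for stochastic integrals where random time nets do not help. \emph{Stochastic Process. Appl.} 116 (2006).
\bibitem{Geiss} S. Geiss. Quantitative approximation of certain stochastic integrals. \emph{Stoch. Stoch. Rep.} 73 (2002).
\bibitem{GT} E. Gobet and E. Temam. Discrete time hedging errors for options with irregular payoffs. \emph{Finance Stoch.} 5 (2001).
\bibitem{Harrison} J. M. Harrison. \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.
\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
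\bibitem{SCD} R. Schlosser, R. Y. Chenavaz and S. Dimitrov. Circular economy: joint dynamic pricing and recycling investments. \emph{Int. J. Prod. Econ.} 236 (2021), 108117.
\bibitem{Taylor} J. B. Taylor. Aggregate dynamics and staggered contracts. \emph{J. Polit. Econ.} 88 (1980).
\bibitem{XG} B. Xie and Y. Gao. Joint pricing and innovation control in regulated recycling-rate diffusion. arXiv:2604.01402 (2026).
\end{thebibliography}

\end{document}
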